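# GaLore Flattens Its Own Gradient: A Critical Rank for Gradient Low-Rank Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Low-Rank Projection (GaLore) saves optimizer memory by keeping only the top $r$ singular directions of a weight gradient. It is motivated by a proof that gradients become low-rank during training. That proof, however, concerns training *without* projection. We ask whether the gradient is still low-rank when GaLore does the training. Near any nondegenerate minimum, with small steps and small relative gradient noise, we prove that GaLore equalizes all singular values of the true gradient from the $r$-th on. For Kronecker-factored Hessians there is an explicit critical rank $r^*$. Above it, the gradient becomes low-rank and the loss decays as fast as under full gradient descent. Below it, the stable rank approaches its *largest possible value*, and the convergence rate is the fraction $r/r^*$ of the full rate. For whitened inputs and a generic Hessian factor, this dichotomy holds with no noise, from every full-rank initial gradient.

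## 1 Introduction

Optimizer states take a large share of the memory used to train a language model. GaLore (Zhao et al., 2024) shrinks them by projecting the gradient $G_t\in\mathbb R^{m\times n}$, $m\le n$, onto its top $r$ singular directions, which it recomputes every $T$ steps.

To justify the projection, Zhao et al. study gradients of the form
$$G=\frac1N\sum_{i=1}^N(A_i-B_iWC_i)\tag{1}$$
with constant $A_i$ and constant positive semidefinite $B_i,C_i$. Under gradient descent, $G_t$ aligns with the lowest eigenspace of $S=\frac1N\sum_iC_i\otimes B_i$. If that eigenspace is spanned by a rank-one matrix, the stable rank $\mathrm{sr}(G_t)=\|G_t\|_F^2/\|G_t\|_2^2$ tends to one.

However, GaLore follows a different trajectory. It reduces the large singular values of the gradient and neglects the small ones, so it may use up the structure that justified it. *Does the gradient stay low-rank under GaLore?*

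**Our approach:** We show that GaLore drives the normalized gradient to the local minimizers of a nonsmooth Rayleigh quotient, and we determine their shape. For every positive definite Hessian they satisfy $\sigma_r=\dots=\sigma_m$. Thus GaLore closes the spectral gap at the index where it truncates.

For a Hessian $C\otimes B$, with eigenvalues $b_1\le b_2\le\cdots$ and $c_1\le c_2\le\cdots$, the outcome is decided by
$$r^*=\sum_{i=1}^m\frac{b_1c_1}{b_ic_i}.\tag{2}$$
As Table 1 shows, the stable rank jumps from $1$ to $m$ when $r$ falls below $r^*$.

**Table 1.** Long-run behavior for $S=C\otimes B$ with $b_1<b_2$, small steps and a generic start.

| | Gradient descent | GaLore, $r>r^*$ | GaLore, $r<r^*$ |
|---|---|---|---|
| Stable rank of $G_t$ | $1$ | $1$ | $m$ |
| Share of energy in the top $r$ directions | $1$ | $1$ | $r/m$ |
| Convergence rate | $b_1c_1$ | $b_1c_1$ | $b_1c_1\,r/r^*$ |

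A heuristic explains (2). Suppose all matrices are diagonal. Mode $i$ decays at rate $b_ic_i$ while it is selected. For all modes to decay at a common rate $\lambda$, mode $i$ must be selected a fraction $\lambda/(b_ic_i)$ of the time. These fractions sum to $r$, and they are all at most one exactly when $r\le r^*$. Our proofs assume no such alignment and allow the singular vectors to rotate.

Like the convergence theorem of Zhao et al., our results concern projected gradient steps without Adam. They are asymptotic in time and require $\eta T$ to be small, where $\eta$ is the step size.

## 2 Related Works

**Low-rank gradients.** Refael et al. (2024) argue that gradients of the form (1) become asymptotically rank one, and they lower the projection rank during training. Their argument also uses unprojected updates. Thomas (2026) measures the absence of a spectral gap at rank $r$ in language models, including models trained by full-rank Adam. We identify a separate mechanism: the projection removes the gap even where gradient descent would produce a rank-one gradient.

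**Convergence of GaLore.** He et al. (2024) show that persistent gradient noise can prevent convergence, and they give guarantees under additional conditions or with random projections. To our knowledge, the limiting gradient spectrum and exact asymptotic rate of GaLore have not been determined before.

**Greedy methods and homogeneous flows.** The closest precedents concern vectors. Least angle regression keeps its active correlations tied (Efron et al., 2004). Nutini et al. (2015) bound the rate of greedy coordinate descent by a strong convexity constant, which equals $(\sum_i\lambda_i^{-1})^{-1}$ for a diagonal Hessian. This is the vector analogue of our formula at $r=1$, and the heuristic above extends their "working together" interpretation. Bungert and Burger (2020) relate the asymptotic profiles of homogeneous gradient flows to nonlinear eigenvectors. We share that viewpoint and determine which profiles the discrete algorithm selects.

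**Nonsmooth dynamics.** We use a Moreau envelope as a potential, following Davis and Drusvyatskiy (2019). Confinement of inexact subgradient methods near critical points is studied by Bolte et al. (2024), and saddle avoidance by Bianchi et al. (2021) and Davis et al. (2021). The idea that bounded noise selects attractors goes back to Ruelle (1981). In GaLore the noise passes through the rank-$r$ truncation, so we give a direct proof.

## 3 The Gradient Spectrum under GaLore

### 3.1 Background

**The loss.** Fix $1\le r<m\le n$. Let $\varphi:\mathbb R^{m\times n}\to\mathbb R$ be $C^2$, with a critical point $W^*$ whose Hessian $S$ is positive definite. We view $S$ as an operator on matrices. Its extreme eigenvalues are $\lambda_1\le\lambda_{\max}$, its condition number is $\kappa=\lambda_{\max}/\lambda_1$, and its lowest eigenspace is $\mathcal V_1$. Put $G_t=-\nabla\varphi(W_t)$.

**The algorithm.** GaLore observes $\hat G_t=G_t+\|G_t\|_F\,\xi_t$. When $T$ divides $t$, it sets $P_t,Q_t$ to the top $r$ left and right singular vectors of $\hat G_t$, breaking ties arbitrarily. Otherwise it keeps them. It then updates
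$$W_{t+1}=W_t+\eta P_tP_t^\top\hat G_t.\tag{3}$$
All results except Theorem 4.4 also hold for the directions $\hat G_tQ_tQ_t^\top$ and $P_tP_t^\top\hat G_tQ_tQ_t^\top$.

**The noise.** Let $\mathcal F_t$ be the history before $\xi_t$ is drawn, and let $0<\epsilon'\le\epsilon$. We assume:

- **(N1)** $\|\xi_t\|_F\le\epsilon$.
- **(N2)** For each open ball $O\subset\{\|\xi\|_F<\epsilon'\}$ there is $p_O>0$ with $\Pr(\xi_t\in O\mid\mathcal F_t)\ge p_O$ for all $t$.

The first condition makes the noise vanish with the gradient, as in interpolating models. The second serves only to dislodge exceptional trajectories, such as one that starts at a rank-one eigenvector of $S$. The noise may be biased, and it may be zero at most steps.

Let $\mathcal E$ be the event that $W_t\to W^*$ without ever equaling it. For gradients of the form (1) with $S\succ0$, this event is certain when $G_0\ne0$ and $\epsilon,\eta T$ are small (Appendix A.1).

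**Definition 3.1 (Long-run limit).** We write $x_t\rightsquigarrow x$ if the following holds. For every $\delta>0$ there is $\epsilon_0(S,r,\delta)>0$, and for every $\epsilon'\in(0,\epsilon_0]$ there is $h_0(S,r,\delta,\epsilon')>0$, such that
$$\limsup_{t\to\infty}\|x_t-x\|\le\delta\quad\text{almost surely on }\mathcal E$$
for every initialization, whenever $\epsilon'\le\epsilon\le\epsilon_0$ and $\eta T\le h_0$.

### 3.2 Flat-Tail Property of the Gradient

Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. Define
$$(X,Y)=\langle X,S^{-1}Y\rangle,\qquad |X|^2=(X,X),\qquad\mathbb S=\{X:|X|=1\}.$$
Distances are measured in $|\cdot|$. On $\mathcal E$ we have $\varphi(W_t)-\varphi(W^*)\sim\frac12|G_t|^2$. The size of the part of a gradient that GaLore keeps is the norm
$$\nu(X)=\Big(\sum_{i\le r}\sigma_i(X)^2\Big)^{1/2}=\max\{\langle D,X\rangle:\operatorname{rank}D\le r,\ \|D\|_F\le1\}.$$
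The quotient $\Lambda(X)=\nu(X)^2/|X|^2$ is therefore the instantaneous convergence rate at gradient $X$. Let $\mathcal M\subset\mathbb S$ be the set of its normalized local minimizers, and put $\bar G_t=G_t/|G_t|$.

**Theorem 3.2 (Limit directions).** $\operatorname{dist}(\bar G_t,\mathcal M)\rightsquigarrow0$.

So GaLore moves toward gradients on which it is locally slowest. These have a rigid shape.

**Theorem 3.3 (Flat tail).** *Every $X\in\mathcal M$, with singular values $\sigma_1\ge\dots\ge\sigma_m$, satisfies:*

*(a) $\sigma_r=\sigma_{r+1}=\dots=\sigma_m$.*

*(b) If $\sigma_m=0$, then $X\in\mathcal V_1$.*

*(c) $\Lambda(X)\le\lambda_{\max}\,r/m$.*

*(d) The singular values larger than $\sigma_m$ carry at most the fraction $(\kappa r/m)^2$ of $\|X\|_F^2$.*

**Corollary 3.4 (The gap closes).** *For every $S\succ0$,*
$$\frac{\sigma_r(G_t)-\sigma_m(G_t)}{\sigma_1(G_t)}\rightsquigarrow0.$$
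*If $r=1$ or $\kappa r\le\sqrt m$, then $\mathrm{sr}(G_t)\rightsquigarrow m$.*

**Remarks.** These statements concern the true gradient, and they hold however weak the noise is. A gradually decaying spectrum cannot persist beyond index $r$. By (b), the flat tail is nonzero unless $\mathcal V_1$ contains a nonzero matrix of rank less than $r$.

## 4 The Critical Rank

We now turn to the case most favorable to low-rank gradients, in which $S$ has a product eigenbasis. That is, $S(u_iv_j^\top)=\lambda_{ij}u_iv_j^\top$ for orthonormal bases $(u_i)$ and $(v_j)$. This is the curvature model of EKFAC (George et al., 2018). It includes the Kronecker model $S(X)=BXC$ of K-FAC (Martens and Grosse, 2015).

### 4.1 A Matching Formula

**Definition 4.1 (Critical rank).** For such $S$, let
$$r^*=\max_\pi\sum_{i=1}^m\frac{\lambda_1}{\lambda_{i\pi(i)}}\in(1,m],$$
where $\pi$ ranges over injections $[m]\to[n]$.

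For $S(X)=BXC$ with $B,C\succ0$, the rearrangement inequality reduces this to (2).

**Theorem 4.2 (Slowest gradients).** *If $S$ has a product eigenbasis, then*
$$\Lambda^*:=\min\Lambda=\lambda_1\min(1,r/r^*).$$
*If $r<r^*$, every global minimizer has $m$ equal singular values. If $r>r^*$, every global minimizer lies in $\mathcal V_1$. If $S(X)=BXC$, every local minimizer is global.*

### 4.2 An All-or-Nothing Law

Write $\mathrm{rate}_t=-\frac1{2\eta t}\log\big(\varphi(W_t)-\varphi(W^*)\big)$.

**Theorem 4.3 (Rank one or full stable rank).** *Let $S(X)=BXC$ with $B,C\succ0$. Then*
$$\mathrm{rate}_t\rightsquigarrow b_1c_1\min(1,r/r^*).$$

*(a) If $r>r^*$, then $\operatorname{dist}(\bar G_t,\mathcal V_1)\rightsquigarrow0$. In particular, $\mathrm{sr}(G_t)\rightsquigarrow1$ if $b_1<b_2$ or $c_1<c_2$.*

*(b) If $r<r^*$, then $\mathrm{sr}(G_t)\rightsquigarrow m$.*

*(c) If $r<r^*$ and $B$ has distinct eigenvalues, with unit eigenvectors $u_i$, then*
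$$\frac1t\sum_{s<t}P_sP_s^\top\rightsquigarrow\frac r{r^*}\sum_{i=1}^m\frac{b_1c_1}{b_ic_i}\,u_iu_i^\top.$$

### 4.3 Exact Gradients

Noise is not the cause of the flattening. For whitened inputs, meaning $C=I$, we can remove it entirely. Call $B$ *generic* if $\sum_{i\in I}b_{\min I}/b_i$ is not an integer for any $I\subset[m]$ with $|I|\ge2$. Almost every $B\succ0$ is generic, and a generic $B$ has distinct eigenvalues.

**Theorem 4.4 (No noise).** *Let $G=A-BW$ with $B\succ0$ generic, and run (3) with exact gradients. For every $\delta>0$ there is $h_0>0$ with the following property. If $\eta T\le h_0$ and $\operatorname{rank}G_0=m$, then each conclusion $x_t\rightsquigarrow x$ of Theorem 4.3 holds in the form $\limsup_t\|x_t-x\|\le\delta$.*

## 5 Discussion

The following consequences refer to the Kronecker model.

**How much rank is enough?** Below $r^*$, asymptotic progress depends on the product of rank and steps. Above $r^*$, extra rank does not improve the rate. The first regime resembles the nearly linear trade-off in the rank ablation of Zhao et al., although that experiment uses Adam and lies outside our hypotheses.

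**Does a rapidly decaying Hessian spectrum make $r^*$ small?** Not necessarily, because $r^*$ depends on the *smallest* eigenvalues. Suppose $m=n$ and the two factors have eigenvalues $j^{-a}$ and $j^{-a'}$, with $a,a'>0$. Then
$$r^*=\sum_{j=1}^m(j/m)^{a+a'}>\frac m{1+a+a'}.$$
The common choice $r=m/4$ is thus subcritical whenever $a+a'\le3$.

**Does the subspace settle?** Not in the setting of Theorem 4.3(c). The limiting average projector has norm $r/r^*<1$. Hence the long-run average overlap $\frac1r\|P^\top P_t\|_F^2$ with any fixed orthonormal frame $P$ is at most $r/r^*$, up to an arbitrarily small error.

**What does the SVD gain over a random subspace?** Below $r^*$, both capture the fraction $r/m$ of the gradient energy on average. Yet on a quadratic, a fresh uniformly random subspace at each step gives $\mathbb EG_t=(I-\eta\frac rmS)^tG_0$. By Jensen's inequality, its expected loss decays at rate at most $\lambda_1r/m+O(\eta)$ from a generic start. At equal small step sizes, GaLore's rate exceeds this bound by the factor $m/r^*$. The gain comes from how often each direction is visited. For $C=I$, the average projector in Theorem 4.3(c) is $rB^{-1}/\operatorname{tr}B^{-1}$, a multiple of the inverse Hessian.

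## 6 Conclusion

The rank of the gradient depends on the optimizer that produces it. In the regime studied here, GaLore flattens the part of the spectrum that it discards. For Kronecker Hessians, it either keeps both the low-rank limit and the full convergence rate, or loses both.

Open problems include (1) bounding the time needed to flatten, (2) treating large $\eta T$ and Adam-type updates, and (3) removing (N2) for almost every initialization when $C\ne I$.

## A Proofs

Put $h=\eta T$. Constants in $O(\cdot)$ depend only on $S$ and $r$. The parameters $\epsilon,h,\zeta\le1$ are always small in terms of $S$ and $r$.

### A.1 Limit directions

A *truncation* of $X$ is a matrix $D=\sum_{i\le r}\sigma_iu_iv_i^\top$ obtained from some SVD of $X$. It satisfies
$$\langle D,X\rangle=\nu(X)^2,\qquad\langle D,Y\rangle\le\nu(X)\nu(Y)\quad\text{for all }Y.\tag{4}$$

Consider nonzero matrices $H_k$, with $X_k=H_k/|H_k|$. We call them a *$\zeta$-run* if $h\le\zeta$ and
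$$H_{k+1}=H_k-h|H_k|\,SD_k,\tag{5}$$
where $D_k$ is within $\zeta$ of a truncation of some matrix within $\zeta$ of $X_k$. Expanding (5) and using (4) gives
$$\log|H_{k+1}|-\log|H_k|=-h\nu(X_k)^2+O(h\zeta),\tag{6}$$
$$X_{k+1}=X_k-h\big(SD_k-\langle D_k,X_k\rangle X_k\big)+O(h^2).\tag{7}$$
For $Y\in\mathbb S$ and $c=(X_k,Y)$, it follows that
$$\begin{aligned}(X_{k+1},Y)&=c+h\langle D_k,cX_k-Y\rangle+O(h^2)\\&\ge c+h\nu(X_k)\big(c\nu(X_k)-\nu(Y)\big)-O(h\zeta).\end{aligned}\tag{8}$$

**Lemma A.1 (One period).** *Let $\Pi_k$ be the projection operator used in period $k$. On $\mathcal E$, for all large $k$, the matrices $H_k=G_{kT}$ satisfy (5) with*
$$D_k=\frac1T\sum_{t=kT}^{kT+T-1}\Pi_k\big(X_k+\|X_k\|_F\,\xi_t\big)+O(h).\tag{9}$$
*In particular, they eventually form an $O(\epsilon+h)$-run, and $D_k=P_{kT}P_{kT}^\top X_k+O(\epsilon+h)$. Also $|\bar G_t-X_k|=O(h)$ throughout period $k$.*

*Proof.* We have $G_{t+1}=G_t-\eta S_t\Pi_k\hat G_t$, where $S_t$ is the average Hessian on the segment $[W_t,W_{t+1}]$. On $\mathcal E$, eventually $\|S_t-S\|\le h$. Each step then changes $G_t$ by $O(\eta)|G_t|$, so $|G_t-H_k|=O(h)|H_k|$ during the period. Summing the steps gives (9). Each summand is within $O(\epsilon)$ of the first, which is a truncation of $X_k+\|X_k\|_F\,\xi_{kT}$. ∎

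For quadratic $\varphi$ this holds from $k=0$. Then $G_t$ never vanishes, and (6) shows that it decays geometrically, so $\mathcal E$ is certain.

**The potential.** Let $K=\max_{\mathbb S}\nu$. On $\mathbb S$ define the continuous functions
$$\psi(X)=\min_{Y\in\mathbb S}\big\{\nu(Y)+K(1-(X,Y))\big\},\qquad\Delta=\nu-\psi\ge0.$$
Note that $1-(X,Y)=\frac12|X-Y|^2$. If $Y$ attains the minimum and $c=(X,Y)$, then
$$c\nu(X)-\nu(Y)\ge\nu(X)-\nu(Y)-K(1-c)=\Delta(X).\tag{10}$$
Taking $X=X_k$ and using the same $Y$ as a competitor at $X_{k+1}$, we obtain from (8)
$$\psi(X_{k+1})\le\psi(X_k)-Kh\,\nu(X_k)\Delta(X_k)+O(h\zeta).\tag{11}$$

The set $\mathcal Z=\{\Delta=0\}$ is compact and semialgebraic, and it contains the global minimizers of $\nu$ on $\mathbb S$. A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a continuous path that is differentiable off a finite set (Bochnak et al., 1998, Ch. 2).

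Call the components $\mathcal Z_1,\dots,\mathcal Z_q$. For $X,Y\in\mathcal Z$, the definition of $\psi$ gives $|\nu(X)-\nu(Y)|\le\frac K2|X-Y|^2$. So $\nu$ has zero derivative along these paths, and $\nu=\psi$ equals a constant $\nu_j$ on $\mathcal Z_j$.

**Lemma A.2 (Confinement).** *For every $\delta>0$ there is $\zeta>0$ such that every $\zeta$-run eventually stays within $\delta$ of a single $\mathcal Z_j$, and all limit points of $-\frac1{kh}\log|H_k|$ are within $\delta$ of $\nu_j^2$.*

*Proof.* We may assume that $\delta$ is less than a quarter of the distance between any two components. Let $d(X)=\operatorname{dist}(X,\mathcal Z)$. By (7), steps have length at most $K_1h$ for a constant $K_1$. By (11), for each compact $F\subset\mathbb S\setminus\mathcal Z$ there is $c_F>0$ such that, for small $\zeta$, every step from $F$ lowers $\psi$ by at least $c_Fh$.

First take $F=\{d\ge\delta/2\}$. Since $\psi$ is bounded, the run visits $\{d<\delta/2\}$ infinitely often. A passage from that set to $\{d>\delta\}$ contains at least $\delta/(4K_1h)$ consecutive steps from $F$. These lower $\psi$ by at least $a=c_F\delta/(4K_1)$.

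Put $b=a/(4q+4)$, and let $F'=\{X:\min_j|\psi(X)-\nu_j|\ge b\}$. Decrease $\zeta$ so that steps from $F'$ lower $\psi$, and no step changes $\psi$ by more than $b$.

Let $\ell=\liminf\psi(X_k)$. The interval $(\ell,\ell+a)$ contains a point $p$ at distance at least $2b$ from every $\nu_j$. Steps from $\{p-b\le\psi\le p\}$ lower $\psi$, so the run cannot leave $\{\psi\le p\}$. It enters this set because $p>\ell$. Thus $\limsup\psi(X_k)<\ell+a$, and only finitely many passages occur.

Eventually $d(X_k)\le\delta$, and the steps are too short to change components. The rate statement follows from (6), after applying the first statement with a smaller $\delta$. ∎

We next show that the noise can push in every direction despite the truncation. Call $\hat X$ *admissible for $X$* if $\|\hat X-X\|_F<\epsilon'\|X\|_F$ and $\sigma_r(\hat X)>\sigma_{r+1}(\hat X)$.

**Lemma A.3 (Steering).** *There is $\gamma=\gamma(S,r,\epsilon')>0$ with the following property. For every $X\in\mathbb S$, truncation $D_0$ of $X$, and matrix $Z$, some admissible $\hat X$ has a truncation $D$ with $\langle D-D_0,Z\rangle\ge\gamma|Z|$.*

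*Proof.* The triples $(X,D_0,Z)$ with $|Z|=1$ form a compact set. For fixed $\hat X$ and $\gamma$, admissibility and $\langle D-D_0,Z\rangle>\gamma$ are open conditions on the triple. So it suffices to obtain $\langle D-D_0,Z\rangle>0$ for each triple.

The function $(L,R)\mapsto\langle LR^\top,Z\rangle$ on $\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ is a nonconstant harmonic polynomial, so it has no local maximum. Hence there are matrices $D$ of rank at most $r$, arbitrarily close to $D_0$, with $\langle D-D_0,Z\rangle>0$. After a perturbation they have rank exactly $r$.

It remains to realize such a $D$ as a truncation. If $X=D_0$, take $\hat X=D$. Otherwise $D_0$ has rank $r$. Let $\pi,\pi'$ project onto the column and row spaces of $D$, and take
$$\hat X=D+(1-\epsilon'/2)(I-\pi)(X-D_0)(I-\pi').$$
As $D\to D_0$, this tends to $X-\frac{\epsilon'}2(X-D_0)$. Moreover $\sigma_r(D)\to\sigma_r(X)$, while the spectral norm of the second term tends to $(1-\epsilon'/2)\sigma_{r+1}(X)<\sigma_r(X)$. So for $D$ close to $D_0$, the matrix $\hat X$ is admissible and has truncation $D$. ∎

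Call a nonempty compact set $\Omega\subset\mathbb S$ *$h$-closed* if, for all $X\in\Omega$ and $Y\in\mathbb S$, some $X'\in\Omega$ satisfies
$$(X',Y)\ge c+h\Big[\nu(X)\big(c\nu(X)-\nu(Y)\big)+\gamma\sqrt{1-c^2}\Big]-K_2h^2.\tag{12}$$
Here $c=(X,Y)$, and $K_2$ is a sufficiently large constant depending only on $S$ and $r$.

**Lemma A.4 (Limit sets).** *Almost surely on $\mathcal E$, the set $\Omega$ of limit points of $X_k=\bar G_{kT}$ is $h$-closed.*

*Proof.* Let $O'$ and $O\subset\{\|\xi\|_F<\epsilon'\}$ be open balls with rational centers and radii. Given $\mathcal F_{kT}$, all $T$ noises of period $k$ lie in $O$ with probability at least $p_O^T$. By the conditional Borel–Cantelli lemma, almost surely the following holds for all such pairs. If $X_k\in O'$ infinitely often, then infinitely many of those periods have all their noises in $O$.

Fix $X\in\Omega$ and $Y\in\mathbb S$. Apply Lemma A.3 with $Z=cX-Y$, for which $|Z|=\sqrt{1-c^2}$, to obtain $\hat X$ and $D$. By shrinking the balls, we find a subsequence along which $X_k\to X$ and all $T$ noises tend to $(\hat X-X)/\|X\|_F$.

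The singular projectors are continuous at $\hat X$ because of its spectral gap. So (9) gives $D_k=D+O(h)$ far along the subsequence. Let $X'$ be a limit point of the corresponding $X_{k+1}$. The equality in (8), Lemma A.3, and (4) applied to $D_0$ give (12). ∎

**Proof of Theorem 3.2.** Fix $\delta$ less than a quarter of the distance between any two components. By Lemmas A.1, A.2 and A.4, for small $\epsilon$ and $h$, the limit set is almost surely $h$-closed and within $\delta$ of one component. There are finitely many components, so it suffices to prove the following for fixed $\epsilon'$:

*If there are $h_i\to0$ and $h_i$-closed sets $\Omega_i$ within $\delta$ of $\mathcal Z_j$, then $\mathcal Z_j\subset\mathcal M$.*

Pass to a subsequence with $\Omega_i\to\Omega_\infty$ in the Hausdorff metric.

Let $X^i$ minimize $\psi$ on $\Omega_i$, and apply (12) with a $Y$ attaining $\psi(X^i)$. Since $\psi(X')\ge\psi(X^i)$, inequality (10) forces $\nu(X^i)\Delta(X^i)\le K_2h_i$. A limit point of $X^i$ therefore lies in $\mathcal Z_j$ and minimizes $\psi$ on $\Omega_\infty$. Thus
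$$\Omega_\infty\cap\mathcal Z_j\ne\emptyset,\qquad\nu\ge\psi\ge\nu_j\ \text{ on }\Omega_\infty.\tag{13}$$

Next take any $Y\in\mathbb S$ with $\nu(Y)\le\nu_j$. At a point of $\Omega_i$ nearest to $Y$, the bracket in (12) is at most $K_2h_i$. In the limit we obtain a point $X\in\Omega_\infty$ nearest to $Y$ with
$$\gamma\sqrt{1-c^2}\le\nu(X)\big(\nu(Y)-c\nu(X)\big)\le K^2(1-c),$$
where the last step uses $\nu(Y)\le\nu(X)$. Since $1-c=\frac12|X-Y|^2$, either $X=Y$ or $|X-Y|\ge d_0:=\min(1,\gamma/K^2)$.

So every $Y\in\mathbb S$ with $\nu(Y)\le\nu_j$ and $\operatorname{dist}(Y,\Omega_\infty)<d_0$ belongs to $\Omega_\infty$. As $\mathcal Z_j$ is connected, (13) now gives $\mathcal Z_j\subset\Omega_\infty$. A point at distance less than $d_0$ from $\mathcal Z_j$ with $\nu<\nu_j$ would then belong to $\Omega_\infty$, contradicting (13). Hence $\mathcal Z_j\subset\mathcal M$. ∎

### A.2 Flat tail

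**Proof of Theorem 3.3.** Write $X=\sum_i\sigma_iu_iv_i^\top$ and $\lambda=\Lambda(X)$.

(a) Suppose $\sigma_m<\sigma_r$, and let $Z=u_mv_m^\top$. For small $s\ne0$ we have $\nu(X\pm sZ)=\nu(X)$, while
$$|X+sZ|^2+|X-sZ|^2=2+2s^2|Z|^2>2.$$
One of the two signs lowers $\Lambda$, a contradiction.

(b) If $\sigma_m=0$, then $\nu(X)=\|X\|_F$ by (a). Since $\nu\le\|\cdot\|_F$ everywhere, $X$ is also a local minimizer of the ordinary Rayleigh quotient $\|\cdot\|_F^2/|\cdot|^2$. The local minimizers of that quotient lie in $\mathcal V_1$.

(c), (d) Let $k<r$ be the number of singular values exceeding $\sigma_m$. Put $H=\sum_{i\le k}\sigma_iu_iv_i^\top$ and $F=\sum_{i>k}u_iv_i^\top$, so that $X=H+\sigma_mF$. Near $(x,y)=(1,\sigma_m)$,
$$\nu(xH+yF)^2=x^2\|H\|_F^2+(r-k)y^2.$$
The quadratic form
$$g(x,y)=x^2\|H\|_F^2+(r-k)y^2-\lambda|xH+yF|^2$$
therefore has a local minimum of value zero at $(1,\sigma_m)$. So it is positive semidefinite, and its gradient vanishes there. From $g(0,1)\ge0$ we get
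$$\lambda\le\frac{r-k}{|F|^2}\le\lambda_{\max}\frac{r-k}{m-k}\le\lambda_{\max}\frac rm.$$
From $\partial_xg(1,\sigma_m)=0$ we get
$$\|H\|_F^2=\lambda(H,X)\le\frac{\kappa r}m\|H\|_F\|X\|_F.\qquad∎$$

**Proof of Corollary 3.4.** If $r=1$, every $X\in\mathcal M$ has equal singular values by (a). If the singular values are not all equal, then $\sigma_1^2>\|X\|_F^2/m$, and (d) gives $\kappa r>\sqrt m$. Both claims now follow from Theorem 3.2 and uniform continuity on $\mathbb S$. ∎

### A.3 The matching formula

**Proof of Theorem 4.2.** Work in the product eigenbasis, and put $w_{ij}=\lambda_1/\lambda_{ij}\in(0,1]$. Egerváry's theorem (Schrijver, 2003, Ch. 17) states that the maximum weight of a bipartite matching equals the minimum of $\sum_i\alpha_i+\sum_j\beta_j$ over $\alpha,\beta\ge0$ with $\alpha_i+\beta_j\ge w_{ij}$. Choose such $\alpha,\beta$ with total $r^*$.

Draw $\tau$ uniformly from $[0,1]$, and set
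$$I=\{i:\tau<\alpha_i\},\qquad J=\{j:\tau>1-\beta_j\}.$$
Then $\mathbb E(|I|+|J|)\le r^*$, and
$$\Pr(i\in I\text{ or }j\in J)=\min(1,\alpha_i+\beta_j)\ge w_{ij}.$$

Fix $X\ne0$. Let $f(k)=\sum_{i\le k}\sigma_i(X)^2$, interpolated linearly between integers and constant beyond $m$. This function is concave and nondecreasing, with $f(0)=0$.

Let $X^{IJ}$ keep the entries of $X$ in rows $I$ or columns $J$, and be zero elsewhere. It has rank at most $|I|+|J|$, and $\langle X^{IJ},X\rangle=\|X^{IJ}\|_F^2$. The variational formula for $\nu$, used at rank $|I|+|J|$, gives $\|X^{IJ}\|_F^2\le f(|I|+|J|)$. By Jensen's inequality,
$$\lambda_1|X|^2=\sum_{i,j}w_{ij}X_{ij}^2\le\mathbb E\|X^{IJ}\|_F^2\le f(r^*).$$
Consequently
$$\Lambda(X)\ge\lambda_1\frac{f(r)}{f(r^*)}\ge\lambda_1\min(1,r/r^*).$$
A rank-one lowest eigenvector has $\Lambda=\lambda_1$. The $0/1$ matrix of an optimal matching has $\Lambda=\lambda_1r/r^*$. This proves the formula for $\Lambda^*$.

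*Equality cases.* If $r<r^*$, equality forces $f$ to be linear on $[0,r^*]$. So $\sigma_1=\sigma_r$, and Theorem 3.3(a) makes all singular values equal. If $r>r^*$, equality forces $f(r)=f(r^*)$. So $\sigma_r=0$, and Theorem 3.3(b) gives $X\in\mathcal V_1$.

*Local minimizers for $S(X)=BXC$.* We use the classical sorting property of the trace on an orthogonal orbit (Brockett, 1991). Let $X\in\mathcal M$, $Y=B^{-1/2}XC^{-1/2}$, and
$$R=XC^{-1}X^\top=B^{1/2}YY^\top B^{1/2}.$$
Since $\nu$ is orthogonally invariant, $U=I$ locally maximizes $|UX|^2=\operatorname{tr}(B^{-1}URU^\top)$ over orthogonal $U$. The first-order condition says that $B$ commutes with $R$, and hence with $YY^\top$.

Take two orthonormal common eigenvectors of $B$ and $YY^\top$, with eigenvalues $(b,y)$ and $(b',y')$. Rotating their plane by $\theta$ changes the trace by
$$-\sin^2\theta\,(1/b-1/b')(by-b'y').$$
Thus $b<b'$ implies $by\ge b'y'$, so that $y>y'$ or $y=y'=0$. Each eigenspace of $YY^\top$ with positive eigenvalue therefore lies in one eigenspace of $B$, and larger $y$ goes with weakly smaller $b$. Right rotations give the same conclusion for $Y^\top Y$ and $C$.

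It follows that the ordered singular vectors of $Y$ with nonzero singular values satisfy $Bu_i=b_iu_i$ and $Cv_i=c_iv_i$. Extend both orthonormal families to all $i\le m$, keeping these relations. Then
$$X=\sum_{i=1}^m\sqrt{s_i}\,u_iv_i^\top\quad\text{for some }s\in\mathbb R_+^m.\tag{14}$$

On this family, $\nu^2$ is the sum of the $r$ largest $s_i$, and $|\cdot|^2=\sum_is_i/(b_ic_i)$. So $\nu^2-\Lambda(X)|\cdot|^2$ is convex in $s$. It has a local minimum of value zero, so it is nonnegative on $\mathbb R^m_+$. Evaluating at $(1,0,\dots,0)$ and $(1,\dots,1)$ gives $\Lambda(X)\le\Lambda^*$. ∎

### A.4 The all-or-nothing law

**Proof of Theorem 4.3.** By Theorems 3.2 and 4.2, the distance from $\bar G_t$ to the global minimizers has long-run limit zero. This gives (a) and (b), since all nonzero matrices in $\mathcal V_1$ have rank one if $b_1<b_2$ or $c_1<c_2$. Summing (6) gives the rate.

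For (c), put $\Gamma=\sum_ic_i^{-1}u_iu_i^\top$. Every global minimizer has the form (14) with all $s_i$ equal to $s=\lambda_1/r^*$. Hence $XX^\top=sI$ and $XC^{-1}X^\top=s\Gamma$.

Let $\Theta_k=P_{kT}P_{kT}^\top$. Let $\delta'$ bound $\epsilon$, $h$, and the eventual distance from $X_k$ to the minimizers. By (7) and Lemma A.1,
$$X_{k+1}=X_k-h(B\Theta_kX_kC-\Lambda^*X_k)+O(h\delta').$$
The bounded matrices $R_k=X_kC^{-1}X_k^\top$ therefore satisfy
$$R_{k+1}-R_k=-hs\,(B\Theta_k+\Theta_kB-2\Lambda^*\Gamma)+O(h\delta').$$
By telescoping, every limit point $\bar\Theta$ of the averages of $\Theta_k$ satisfies $B\bar\Theta+\bar\Theta B=2\Lambda^*\Gamma+O(\delta')$. The map $\Theta\mapsto B\Theta+\Theta B$ is invertible, so $\bar\Theta=\Lambda^*B^{-1}\Gamma+O(\delta')$. This is (c). ∎

### A.5 Exact gradients

Here $S(X)=BX$, and we take the generic matrix $B$ to be diagonal. A *top-$r$ projector* of a positive semidefinite matrix is the orthogonal projector onto the span of some $r$ leading orthonormal eigenvectors.

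**Lemma A.5 (Critical directions).** *For each component $\mathcal Z_j$ there is a nonempty $I\subset[m]$ such that, on $\mathcal Z_j$, the matrix $XX^\top$ is a fixed positive multiple of the coordinate projector onto $I$. Moreover,*
$$\nu_j^2=\frac{\min(r,|I|)}{\sum_{i\in I}b_i^{-1}}\le\min_{i\in I}b_i.$$

*Proof.* Let $X\in\mathcal Z_j$, $\lambda=\nu_j^2$ and $M=XX^\top$. The convex function $Y\mapsto\nu(Y)-\nu(X)(X,Y)$ vanishes at $X$. Near $X$ it is at least $-O(|Y-X|^2)$, by $\Delta(X)=0$, homogeneity, and $(X,Y)\le|Y|$. So it is minimized at $X$, and $\lambda B^{-1}X$ is a subgradient of $\nu^2/2$ at $X$.

Now $\nu(X)^2$ is the maximum of $\|\Theta X\|_F^2$ over rank-$r$ orthogonal projectors $\Theta$. By Danskin's formula, $\lambda B^{-1}X=\bar\Theta X$ for a convex combination $\bar\Theta$ of top-$r$ projectors of $M$. Then $\lambda B^{-1}M=\bar\Theta M$ is symmetric, so $M$ commutes with $B$ and is diagonal. Let $I$ be its support. For $i\in I$ we have $\bar\Theta e_i=(\lambda/b_i)e_i$, and in particular $\lambda\le b_i$.

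If $|I|\le r$, then $\bar\Theta e_i=e_i$ for all $i\in I$. So $b_i=\lambda$ on $I$, and $|I|=1$.

If $|I|>r$, then $\bar\Theta$ vanishes off $I$, so $\sum_{i\in I}\lambda/b_i=r$. Genericity now gives $0<\lambda/b_i<1$ for all $i\in I$. Hence each $M_{ii}$ with $i\in I$ is neither above nor below the $r$-th largest eigenvalue of $M$.

In both cases $M$ is a multiple of the coordinate projector, and $|X|=1$ fixes the multiple. There are finitely many such matrices, so $M$ is constant on $\mathcal Z_j$. ∎

If $I\ne[m]$, the remaining singular values run a smaller copy of GaLore with the leftover rank. This yields a speed limit.

**Lemma A.6 (Speed limit).** *Let $B$ be generic, $0\le r<m$ and $\delta>0$. There is $\zeta>0$ with the following property. Suppose $h\le\zeta$, and positive definite matrices $M_k$ satisfy*
$$M_{k+1}=J_kM_kJ_k^\top,\qquad\|J_k-(I-hB\Theta_k)\|_2\le\zeta h,$$
*where $\Theta_k$ is a top-$r$ projector of $M_k$. Then*
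$$\varrho:=\limsup_k\frac{-\log\|M_k\|_2}{2kh}\le\min\Big(b_1,\frac r{\operatorname{tr}B^{-1}}\Big)+\delta.$$

*Proof.* If $r=0$, then $\|M_{k+1}\|_2\ge(1-\zeta h)^2\|M_k\|_2$, which suffices. This covers $m=1$. We induct on $m$ and assume $r\ge1$.

The matrices $H_k=J_{k-1}\cdots J_0M_0^{1/2}$ form an $O(\zeta)$-run with $H_kH_k^\top=M_k$. Fix a small $\delta'\le\delta$, and choose $\zeta\le\delta'$ so that Lemma A.2 applies with tolerance $\delta'$. Let $\mathcal Z_j$ be the resulting component and $I$ its index set. Then
$$\varrho\le\nu_j^2+\delta.\tag{15}$$
If $I=[m]$, Lemma A.5 finishes the proof.

Otherwise put $m'=m-|I|$ and $r'=\max(r-|I|,0)<m'$. Let $U$ have the columns $e_i$, $i\notin I$. The matrix $B'=U^\top BU$ is again generic. For large $k$, let $\pi_k$ be the spectral projector for the $m'$ smallest eigenvalues of $M_k$, and define
$$U_k=\pi_kU(U^\top\pi_kU)^{-1/2},\qquad M_k'=U_k^\top M_kU_k,\qquad\Theta_k'=U_k^\top\Theta_kU_k.$$
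Then $\Theta_kU_k=U_k\Theta_k'$, and $\Theta_k'$ is a top-$r'$ projector of $M_k'$.

The spectral gap from Lemma A.5 makes $U_k$ a smooth function of $X_kX_k^\top$. Hence $U_k=U+O(\delta')$ and $U_{k+1}-U_k=O(h)$. The symmetric part of $U_k^\top(U_{k+1}-U_k)$ is $O(h^2)$ by orthonormality. Its skew part is $O(\delta'h)$, because $U^\top U_k$ and $U^\top U_{k+1}$ are symmetric. Therefore $U_k^\top U_{k+1}=I+O(\delta'h)$.

Decompose $J_k^{-1}U_{k+1}=U_kF+F_\perp$, where $\pi_kF_\perp=0$. The preceding estimates give
$$F=I+hB'\Theta_k'+O(\delta'h),\qquad F_\perp=O(h).$$
Since $U_k$ and $U_{k+1}$ span invariant subspaces of $M_k$ and $M_{k+1}$,
$$(M_{k+1}')^{-1}=L+E,\qquad L=F^\top(M_k')^{-1}F,\qquad E=F_\perp^\top M_k^{-1}F_\perp.$$
The eigenvalues of $M_k$ on $\ker\pi_k$ are at least $\|M_k'\|_2$, so $\|L^{-1}E\|_2=O(h^2)$. The power series $Z=(I+L^{-1}E)^{1/2}$ satisfies $Z^\top L=LZ$, and hence $Z^\top LZ=L+E$. Thus
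$$M_{k+1}'=J_k'M_k'J_k'^\top,\qquad J_k'=(FZ)^{-1}=I-hB'\Theta_k'+O(\delta'h).$$

There are finitely many possible $I$, so we can choose $\delta'$ in advance such that the induction hypothesis applies to $M_k'$. Since $\|M_k\|_2\ge\|M_k'\|_2$,
$$\varrho\le\min\Big(\min_{i\notin I}b_i,\ \frac{r'}{\sum_{i\notin I}b_i^{-1}}\Big)+\delta.\tag{16}$$
By Lemma A.5, either (15) or (16) gives $\varrho\le b_1+\delta$, according to whether $1\in I$. Also, the fractions
$$\frac{\min(r,|I|)}{\sum_{i\in I}b_i^{-1}}\qquad\text{and}\qquad\frac{r'}{\sum_{i\notin I}b_i^{-1}}$$
have numerators summing to $r$ and denominators summing to $\operatorname{tr}B^{-1}$. The smaller one is at most $r/\operatorname{tr}B^{-1}$, which completes the induction. ∎

**Proof of Theorem 4.4.** One period multiplies $G_{kT}$ on the left by the $T$-th power of $I-\eta B\Theta_k$, where $\Theta_k=P_{kT}P_{kT}^\top$. This power equals $I-hB\Theta_k+O(h^2)$ and is invertible. So Lemma A.6 applies to $M_k=G_{kT}G_{kT}^\top$.

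For any $\delta'>0$ and small $h$, the decay rate is thus at most $\Lambda^*+\delta'$. By Lemma A.2, the run eventually stays within $\delta'$ of a component with $\nu_j^2\le\Lambda^*+2\delta'$. There are finitely many values $\nu_j$, so for small $\delta'$ this component consists of global minimizers. The argument of Appendix A.4 now applies with $\epsilon=0$. ∎
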